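\documentclass[a4paper,11pt]{article}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}

\title{Invert and Average: A Short Proof of the Oracle Theorem for Fair Set-Valued Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-valued classifier satisfies demographic parity when each label is proposed equally often in all sensitive groups. Cohen, Denis and Hebiri showed that the best such classifier of bounded expected size thresholds the class probabilities, at levels given by a dual optimization problem. We give a short, elementary proof of their theorem under the same hypothesis. We construct the thresholds directly, using only that increasing bijections of $[0,1]$ can be inverted and averaged, and one passage to the limit. A single inequality then shows that they solve both the classification problem and its dual. The proof needs no coercivity estimate, derivative or first-order condition. It also yields formulas for the Lagrange multipliers and a short analysis of the constraint violations of the plug-in classifier.
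\end{abstract}

\section{Introduction}

A set-valued classifier answers with a list of labels, and errs when the true label is missing from the list. If only the average length of the list is limited, the best rule keeps the labels whose conditional probability exceeds one common threshold \citep{DH17}. That rule may propose a label much more often in one sensitive group than in another, which demographic parity (DP) forbids.

The main theorem of \citet[Theorem~2.2]{CDH} identifies the best rule under both constraints. It has one threshold per label and group, and these thresholds come from a minimizer of an explicit dual function. In this paper, we prove the theorem by constructing the thresholds first. That they minimize the dual function is then a consequence.

\subsection{Related Work}

The proof of \citet{CDH} is the only one we know for this theorem. It follows the Lagrangian method, also used by \citet{SC21} and \citet{DEHH24}. One computes the dual function, shows that it is coercive after a change of variables, differentiates it under the expectation, and recovers the constraints from the first-order conditions. Weak duality concludes. For general linear constraints, \citet{CHT25} use weak$^*$ compactness and Lagrange duality. They assume strict feasibility, which exact parity does not satisfy.

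Our ingredients have clear precedents. Exhibiting thresholds and checking them by a pointwise inequality is the argument of \citet{NP33}. \citet{ZDC22} apply it to fair binary classification, including exact parity among several groups. An average of quantile functions is the quantile function of a Wasserstein barycenter \citep{AC11}, and describes the optimal fair regression function \citep{CDHOP20,LLR20}.

Closest to our construction, \citet{GSC23} show that the optimal fair binary classifier cuts every group at the rank where the average quantile equals $1/2$. Their derivation starts from a threshold theorem obtained by duality. We use the same equation for each label, with $1/2$ replaced by an unknown common level, and we find that level by the inversion of \citet{DH17}. What we add is that this combination replaces the analysis of the dual function, under continuity alone.

\subsection{Main contributions}

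{\bf i)} We prove the oracle theorem in full, without quoting any result on duality or optimal transport. The proof covers every size budget, the existence of a dual minimizer, the optimality of the rule attached to \emph{every} minimizer, and almost sure uniqueness.
{\bf ii)} For strictly increasing distribution functions, we obtain the multipliers in closed form.
{\bf iii)} As a by-product, we recover the $1/\sqrt N$ rates for the constraint violations of the plug-in classifier, with explicit constants.

\subsection{Paper Outline}

Section~\ref{sec:framework} states the theorem and the formulas. Section~\ref{sec:data} treats the plug-in classifier, and Section~\ref{sec:conclusion} concludes. The entire proof of the main theorem consists of Lemma~\ref{lem:main} and the first proof in Appendix~\ref{app:oracle}.

\section{General Framework}
\label{sec:framework}

We recall the problem in Section~\ref{sec:setting} and describe its solution in Section~\ref{sec:optimal}.

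\subsection{Statistical setting}
\label{sec:setting}

The covariates $X$, the sensitive attribute $S$ and the label $Y$ take values in $\mathcal X$, in a finite set $\Scal$ and in $[K]=\{1,\dots,K\}$, respectively. Put $\pi_s=\Prob(S=s)>0$ and $p_k(x,s)=\Prob(Y=k\mid X=x,S=s)$. Let $F_{k,s}$ be the cumulative distribution function (cdf) of $p_k(X,S)$ given $S=s$. A set-valued classifier is a measurable map $\Gamma:\mathcal X\times\Scal\to2^{[K]}$. Its risk and expected size are
\[
R(\Gamma)=\Prob\big(Y\notin\Gamma(X,S)\big),\qquad \Tcal(\Gamma)=\E\,|\Gamma(X,S)|\enspace.
\]

\begin{definition}[DP-constraint]
We call $\Gamma$ \emph{DP-fair} if, for each $k$, the probability $\Prob(k\in\Gamma(X,S)\mid S=s)$ does not depend on $s$. Equivalently, each event $\{k\in\Gamma(X,S)\}$ is independent of $S$.
\end{definition}

Given $\beta>0$, we call $\Gamma$ \emph{feasible} if it is DP-fair and $\Tcal(\Gamma)\le\beta$. The problem is
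\begin{equation}
\label{eq:primal}
\min\{R(\Gamma)\;:\;\Gamma\text{ feasible}\}\enspace.
\end{equation}

\subsection{Optimal Predictor}
\label{sec:optimal}

The theorem has a single hypothesis.

\begin{assumption}[Continuity]
\label{ass:cont}
All the cdfs $F_{k,s}$ are continuous on $\mathbb R$.
\end{assumption}

\begin{theorem}[Cohen, Denis and Hebiri]
\label{thm:main}
Let Assumption~\ref{ass:cont} hold and let $\beta>0$. The function
\begin{equation}
\label{eq:dual}
\sum_{k=1}^K\sum_{s\in\Scal}\E_{X|S=s}\bigg[\Big(\pi_s\Big(p_k(X,s)-\lambda+\sum_{s'\in\Scal}\alpha_{k,s'}\Big)-\alpha_{k,s}\Big)_+\bigg]+\lambda\beta
\end{equation}
attains its minimum over $\lambda\ge0$ and $\alpha\in\mathbb R^{K|\Scal|}$. Let $(\lambda^*,\alpha^*)$ be any minimizer, and put $\gamma^*_{k,s}=\alpha^*_{k,s}-\pi_s\sum_{s'}\alpha^*_{k,s'}$. Then
\[
\Gamma^*_\beta(x,s)=\Big\{k\in[K]\;:\;p_k(x,s)\ge\lambda^*+\frac{\gamma^*_{k,s}}{\pi_s}\Big\}
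\]
solves~\eqref{eq:primal} and has expected size $\min(\beta,K)$. Every solution of~\eqref{eq:primal} equals $\Gamma^*_\beta$ almost surely.
\end{theorem}

The idea of the proof is as follows. For every label, the thresholds above have the same mean $\lambda^*$ over the groups. So we look for thresholds with three properties: for each label they have the same rank in all groups, their mean is the same for all labels, and they use up the budget. The ranks determine the thresholds, the mean determines the ranks, and the budget determines the mean. Each of these steps inverts a function of one variable.

\paragraph*{Explicit multipliers.}
When the inverses exist, the proof gives the multipliers themselves.

\begin{proposition}
\label{prop:explicit}
Suppose in addition that $\beta<K$ and that each $F_{k,s}$ is strictly increasing on $[0,1]$. With all inverses taken on $[0,1]$, put
\begin{equation}
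\label{eq:B}
B_k=\Big(\sum_{s\in\Scal}\pi_sF_{k,s}^{-1}\Big)^{-1},\qquad B=\frac1K\sum_{k=1}^KB_k\enspace.
\end{equation}
Then every minimizer of~\eqref{eq:dual} satisfies
\begin{equation}
\label{eq:explicit}
\lambda^*=B^{-1}\Big(1-\frac\beta K\Big),\qquad
\lambda^*+\frac{\gamma^*_{k,s}}{\pi_s}=F_{k,s}^{-1}\big(B_k(\lambda^*)\big)\enspace.
\end{equation}
\end{proposition}

\begin{remark}
\citet[Proposition~2.5]{CDH} write the thresholds in terms of the rates $\beta_k^*=\Prob(k\in\Gamma^*_\beta(X,S))$, which they leave implicit. Formula~\eqref{eq:explicit} gives $\beta^*_k=1-B_k(\lambda^*)$. In their Section~4 they also propose a two-step predictor, which is feasible but in general not optimal. It is exactly~\eqref{eq:explicit} with each $B_k$ replaced by $\sum_s\pi_sF_{k,s}$. Averaging the quantile functions instead of the cdfs therefore makes that predictor optimal.
\end{remark}

\section{Data-Driven Procedure}
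\label{sec:data}

This section applies the same construction to a sample. It is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Procedure}

Fix bounded nonnegative estimates $\widehat p_k$ of the $p_k$, trained on independent data. We require that the cdf $\Phi_{k,s}$ of $\widehat p_k(X,S)$ given $S=s$ be continuous. This holds for any estimator once a small uniform noise is added to it, provided the noise is drawn afresh for each observation and counted as a coordinate of $X$.

Take $N$ i.i.d.\ copies $(X_i,S_i)$ of $(X,S)$. Let $N_s$ be the number of them in group $s$, and put $\widehat\pi_s=N_s/N$. The plug-in classifier $\widehat\Gamma_\beta$ of \citet{CDH} is the rule of Theorem~\ref{thm:main} computed from $\widehat p_k$, $\widehat\pi_s$ and empirical expectations. Any measurable choice of minimizer is allowed. Groups with $N_s=0$ are left out of the minimization and receive arbitrary thresholds.

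\subsection{Rates of Convergence}

Unfairness is measured by
\[
\Ucal(\Gamma)=\max_{k,s,s'}\big|\Prob_{X|S=s}(k\in\Gamma(X,s))-\Prob_{X|S=s'}(k\in\Gamma(X,s'))\big|\enspace.
\]

\begin{theorem}[Constraint violations]
\label{thm:plugin}
For $0<\beta\le K$ and any law of $(X,S,Y)$,
\[
\E\,\Ucal(\widehat\Gamma_\beta)\le\sqrt{\frac{8K}{N}\sum_{s\in\Scal}\frac1{\pi_s}}\enspace,\qquad
\E\,\big|\Tcal(\widehat\Gamma_\beta)-\beta\big|\le K\sqrt{\frac{2|\Scal|}{N}}\enspace.
\]
\end{theorem}

\citet[Theorem~3.1]{CDH} state the bound $CK/\sqrt N$ for both quantities. They call $C$ universal, although their proof uses a binomial estimate involving $1/\pi_s$. Our constants also depend on the law of $S$, and we claim no uniformity in that law.

\section{Conclusion}
\label{sec:conclusion}

The optimal fair set-valued classifier can be found by inverting and averaging cdfs, and certified by one inequality. The dual function enters only as an upper bound that the construction attains. The argument relies on the groups being disjoint and known at prediction time, so that each has its own thresholds. For overlapping or unobserved groups, duality remains the more general tool.

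\begin{thebibliography}{99}

\bibitem[Agueh and Carlier(2011)]{AC11}
M.~Agueh and G.~Carlier.
Barycenters in the Wasserstein space.
\emph{SIAM Journal on Mathematical Analysis}, 43(2):904--924, 2011.

\bibitem[Chzhen et~al.(2020)]{CDHOP20}
E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil.
Fair regression with Wasserstein barycenters.
In \emph{NeurIPS}, 2020. arXiv:2006.07286.

\bibitem[Chzhen et~al.(2025)]{CHT25}
E.~Chzhen, M.~Hebiri, and G.~Taturyan.
Randomized multi-class classification under system constraints: a unified approach via post-processing.
arXiv:2512.14246, 2025.

\bibitem[Cohen et~al.(2026)]{CDH}
E.~H. Cohen, C.~Denis, and M.~Hebiri.
Set to be fair: Demographic parity constraints for set-valued classification.
In \emph{AISTATS}, PMLR 300:3367--3375, 2026.
Numbering and comparisons refer to arXiv:2510.04926 (October 2025).

\bibitem[Denis and Hebiri(2017)]{DH17}
C.~Denis and M.~Hebiri.
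Confidence sets with expected sizes for multiclass classification.
\emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Denis et~al.(2024)]{DEHH24}
C.~Denis, R.~Elie, M.~Hebiri, and F.~Hu.
Fairness guarantees in multi-class classification with demographic parity.
\emph{Journal of Machine Learning Research}, 25(130):1--46, 2024.

\bibitem[Gaucher et~al.(2023)]{GSC23}
S.~Gaucher, N.~Schreuder, and E.~Chzhen.
Fair learning with Wasserstein barycenters for non-decomposable performance measures.
In \emph{AISTATS}, 2023. arXiv:2209.00427.

\bibitem[Koenker and Bassett(1978)]{KB78}
R.~Koenker and G.~Bassett.
Regression quantiles.
\emph{Econometrica}, 46(1):33--50, 1978.

\bibitem[Le~Gouic et~al.(2020)]{LLR20}
T.~Le~Gouic, J.-M. Loubes, and P.~Rigollet.
Projection to fairness in statistical learning.
arXiv:2005.11720, 2020.

\bibitem[Massart(1990)]{Massart}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
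\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[Neyman and Pearson(1933)]{NP33}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.

\bibitem[Schreuder and Chzhen(2021)]{SC21}
N.~Schreuder and E.~Chzhen.
Classification with abstention but without disparities.
In \emph{UAI}, 2021. arXiv:2102.12258.

\bibitem[Zeng et~al.(2022)]{ZDC22}
X.~Zeng, E.~Dobriban, and G.~Cheng.
Bayes-optimal classifiers under group fairness.
arXiv:2202.09724, 2022. See also the later version with K.~Jiang, arXiv:2402.02817.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\textbf{Appendix}}
\end{center}

\section{Proofs}

Appendix~\ref{app:tech} constructs the thresholds. Appendices~\ref{app:oracle} and~\ref{app:plugin} deduce the results of Sections~\ref{sec:framework} and~\ref{sec:data}.

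\subsection{Technical Result}
\label{app:tech}

\begin{lemma}
\label{lem:main}
Let $(\pi_s)$ be positive weights with sum one, let the $F_{k,s}$ be continuous cdfs of laws on $[0,1]$, and let $0<\beta\le K$. There exist numbers $\lambda,u_k,t_{k,s}\in[0,1]$ such that, for all $k$ and $s$,
\begin{equation}
\label{eq:system}
F_{k,s}(t_{k,s})=u_k,\qquad \sum_{s\in\Scal}\pi_st_{k,s}=\lambda,\qquad \sum_{k=1}^K(1-u_k)=\beta\enspace.
\end{equation}
\end{lemma}

\begin{proof}
The increasing bijections of $[0,1]$ are the continuous, strictly increasing functions that fix $0$ and $1$. This class is closed under inverses and weighted averages. If it contains all the $F_{k,s}$, it therefore contains the functions $B_k$ and $B$ of~\eqref{eq:B}. Take
\begin{equation}
\label{eq:solution}
\lambda=B^{-1}(1-\beta/K),\qquad u_k=B_k(\lambda),\qquad t_{k,s}=F_{k,s}^{-1}(u_k)\enspace.
\end{equation}
Then $\sum_s\pi_st_{k,s}=B_k^{-1}(u_k)=\lambda$ and $\sum_ku_k=KB(\lambda)=K-\beta$, so~\eqref{eq:system} holds.

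In general, apply this to the increasing bijections $z\mapsto(1-\varepsilon)F_{k,s}(z)+\varepsilon z$, where $0<\varepsilon<1$. All the resulting numbers lie in $[0,1]$, so they converge along some sequence $\varepsilon\to0$. Since the $F_{k,s}$ are continuous, the limits satisfy~\eqref{eq:system}.
\end{proof}

\subsection{Proof of Section~\ref{sec:framework}}
\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the argument $(X,S)$ from $p_k$ and $\Gamma$. Call a real array $t=(t_{k,s})$ \emph{balanced} if its mean $\lambda=\sum_s\pi_st_{k,s}$ is nonnegative and the same for all $k$. The thresholds
\[
t_{k,s}=\lambda+\frac{\alpha_{k,s}}{\pi_s}-\sum_{s'}\alpha_{k,s'}
\]
attached to a pair $(\lambda,\alpha)$ in the theorem are balanced with mean $\lambda$. Every balanced array arises in this way, by taking $\alpha_{k,s}=\pi_st_{k,s}$. In terms of $t$, the function~\eqref{eq:dual} and the associated classifier are
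\[
H(t)=\sum_k\E(p_k-t_{k,S})_++\lambda\beta,\qquad \Gamma_t=\{k:p_k\ge t_{k,S}\}\enspace.
\]

\emph{An inequality.} Let $\Gamma$ be feasible and $t$ balanced. The event $\{k\in\Gamma\}$ is independent of $S$, so $\E[t_{k,S}\ind{k\in\Gamma}]=\lambda\,\Prob(k\in\Gamma)$. Since $1-R(\Gamma)=\sum_k\E[p_k\ind{k\in\Gamma}]$, we get
\begin{equation}
\label{eq:key}
1-R(\Gamma)=\sum_k\E\big[(p_k-t_{k,S})\ind{k\in\Gamma}\big]+\lambda\Tcal(\Gamma)\;\le\;H(t)\enspace.
\end{equation}
By Assumption~\ref{ass:cont}, ties $p_k=t_{k,S}$ have probability zero. Hence equality holds in~\eqref{eq:key} if and only if $\Gamma=\Gamma_t$ almost surely and $\lambda\Tcal(\Gamma)=\lambda\beta$.

\emph{A case of equality.} If $\beta<K$, let $t^\circ$ be the balanced array of Lemma~\ref{lem:main}. In every group, $\Gamma_{t^\circ}$ contains $k$ with probability $1-u_k$, so it is DP-fair and has size $\beta$. If $\beta\ge K$, let $t^\circ=0$, so that $\Gamma_{t^\circ}=[K]$ and $\lambda=0$. In both cases $\Gamma_{t^\circ}$ is feasible, has size $\min(\beta,K)$, and satisfies $1-R(\Gamma_{t^\circ})=H(t^\circ)$.

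\emph{Conclusion.} By~\eqref{eq:key}, it follows that $\Gamma_{t^\circ}$ solves~\eqref{eq:primal} and that $t^\circ$ minimizes $H$ over balanced arrays. Any solution $\Gamma$ and any minimizer $t^*$ then satisfy $1-R(\Gamma)=H(t^\circ)=H(t^*)$, so $\Gamma=\Gamma_{t^*}$ almost surely. Taking $\Gamma=\Gamma_{t^\circ}$ shows that $\Gamma^*_\beta=\Gamma_{t^*}$ is itself a solution, of size $\min(\beta,K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Here $t^\circ$ is given by~\eqref{eq:solution}, and $u_k\in(0,1)$ because $0<\beta<K$. Any minimizer $t^*$ has $\Gamma_{t^*}=\Gamma_{t^\circ}$ almost surely, so $F_{k,s}(t^*_{k,s})=u_k$. This equation has only one real solution. Hence $t^*=t^\circ$, and averaging over $s$ gives the value of $\lambda^*$.
\end{proof}

\subsection{Proof of Section~\ref{sec:data}}
\label{app:plugin}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
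Rescaling scores and thresholds together, we may assume $\widehat p_k\le1$. For each observed group $s$, let $\widehat\Phi_{k,s}$ be the empirical version of $\Phi_{k,s}$.

\emph{The thresholds are empirical quantiles.} Spread each observed score $z$ uniformly over $[(1-\varepsilon)z,(1-\varepsilon)z+\varepsilon]$. This moves mass by at most $\varepsilon$, so it gives continuous cdfs lying between $\widehat\Phi_{k,s}(\cdot-\varepsilon)$ and $\widehat\Phi_{k,s}(\cdot+\varepsilon)$. Apply Lemma~\ref{lem:main} to them, with weights $\widehat\pi_s$, and take a limit point as $\varepsilon\to0$. We obtain $u_k\in[0,1]$ with $\sum_k(1-u_k)=\beta$, and an array $t$, balanced for $\widehat\pi$, such that
\begin{equation}
\label{eq:quantile}
\widehat\Phi_{k,s}(t_{k,s}-)\le u_k\le\widehat\Phi_{k,s}(t_{k,s})\enspace.
\end{equation}
Every array $t'$ balanced for $\widehat\pi$, with mean $\lambda'$, satisfies $\lambda'\beta=\sum_{k,s}\widehat\pi_s(1-u_k)t'_{k,s}$. The empirical objective at $t'$ is therefore $\sum_{k,s}\widehat\pi_sh_{k,s}(t'_{k,s})$, where
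\[
h_{k,s}(z)=\frac1{N_s}\sum_{i:S_i=s}\big(\widehat p_k(X_i,s)-z\big)_++(1-u_k)z\enspace.
\]
Up to an additive constant, this is the quantile loss of \citet{KB78}. It is convex and piecewise linear, with left and right slopes $\widehat\Phi_{k,s}(z-)-u_k$ and $\widehat\Phi_{k,s}(z)-u_k$. So~\eqref{eq:quantile} says exactly that $t_{k,s}$ minimizes $h_{k,s}$. One balanced array thus minimizes all the terms at once. Consequently the objective attains its minimum, and every minimizer $\widehat t$ satisfies~\eqref{eq:quantile}.

\emph{From the sample to the population.} Put $D_{k,s}=\|\widehat\Phi_{k,s}-\Phi_{k,s}\|_\infty$, with $D_{k,s}=1$ if $N_s=0$. By~\eqref{eq:quantile} and the continuity of $\Phi_{k,s}$, the probability $1-\Phi_{k,s}(\widehat t_{k,s})$ of proposing $k$ in group $s$ is within $D_{k,s}$ of $1-u_k$. Hence
\begin{equation}
\label{eq:deterministic}
\Ucal(\widehat\Gamma_\beta)\le2\Big(\sum_{k,s}D_{k,s}^2\Big)^{1/2},\qquad
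\big|\Tcal(\widehat\Gamma_\beta)-\beta\big|\le\sum_{k,s}\pi_sD_{k,s}\enspace.
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that the empirical cdf $\widehat\Phi$ of $m$ i.i.d.\ variables with cdf $\Phi$ satisfies $\Prob(\|\widehat\Phi-\Phi\|_\infty>x)\le2e^{-2mx^2}$ for all $x>0$. Integrating gives $\E[D_{k,s}^2\mid N_s]\le1/N_s$ when $N_s\ge1$. As $N_s$ is binomial,
\[
\E D_{k,s}^2\le\E\frac2{N_s+1}=\frac{2\big(1-(1-\pi_s)^{N+1}\big)}{(N+1)\pi_s}\le\frac2{N\pi_s}\enspace.
\]
Take expectations in~\eqref{eq:deterministic}. Jensen's inequality and $\sum_s\sqrt{\pi_s}\le\sqrt{|\Scal|}$ give both bounds.
\end{proof}

\end{document}
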